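# Transformers with Blank Tokens Provably Learn the Sparsest Word Correspondence via Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention is thought to work by discovering which words belong together, but proofs that training does this for softmax attention have relied on special data models. We give a theory for arbitrary data. We study a two-headed transformer whose input of $L$ words, from a dictionary of size $d$, is padded with $N$ blank tokens. An attention sink with logit $\log N$ has the same effect. All weights are trained together by gradient flow, starting from large weights and nearly uniform attention.

When $N$ is a large multiple of $L$, we prove for every data distribution that the transformer at time $t$ competes with the Lasso over word pairs with penalty $1/t$. With enough padding, the attention features gain a margin on this time scale exactly when the labels are separable by word co-occurrences. When an exact table of word correspondences exists, the attention weights find one of nearly minimum $\ell_1$ norm. Finally, we determine how padding trades against data. Any table of bounded norm is learned from $O(\log d+L^2/N)$ samples, while gradient flow needs $\Omega(L^2/(N+L))$ samples on a simple two-mixture task, however long it runs. Blank tokens carry no information, yet they reduce the sample complexity from $\Omega(L)$ to $O(\log L)$.

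## 1 Introduction

The meaning of a word often depends on one other word in the sentence. In a product review, "long" is praise next to "warranty" and a complaint next to "delay", and "short" behaves in the opposite way. No weighting of single words captures this. A learner has to find the few relevant pairs among the $d^2$ pairs of the dictionary, while each sentence shows it $L^2$ pairs at once. Self-attention (Vaswani et al., 2017) assigns a score to every pair, so it is a natural tool for this search.

Yang et al. (2025) proved that gradient flow completes the search in one case: a mixture of two linear classification tasks with three tokens per input, trained in stages on the population loss. In their analysis the attention features start out non-separable and end with a positive margin. They asked which properties of the data allow this growth. We take up that question together with its statistical counterpart:

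> *For an arbitrary data distribution, which word correspondences does gradient flow find, and how many samples does it need?*

Both parts have precise answers when attention has somewhere to rest, namely on blank tokens or on a sink.

**Our contributions.** We analyze a finite-width, two-headed softmax transformer with all weights trained simultaneously.

1. For every data distribution, the loss at time $t$ is at most the optimal value of the Lasso over word pairs with penalty $1/t$, up to a small error (Theorem 4.1). We assume no symmetry, independence or realizability. The head dimension grows only logarithmically with $d$.

2. We answer the margin question in this regime. The attention features gain a margin if and only if the labels are separable by word co-occurrences, and in that case the logistic loss tends to zero (Theorem 4.2).

3. Under the squared loss, the attention weights encode a correspondence table of nearly minimum $\ell_1$ norm (Theorem 4.3). For mixtures of linear classification, they recover the hidden correspondence itself (Corollary 6.1).

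4. We prove upper and lower bounds on the sample complexity of gradient flow as a function of the padding (Theorem 4.4). When $N$ is at least a large multiple of $L$, they match up to an additive logarithm. They give an exponential separation between attention with and without a sink.

### 1.1 Related Work

**Training dynamics of transformers.** Our architecture and first question come from Yang et al. (2025). Li et al. (2025) handle more groups with a router and several expert transformers trained in stages. The closest result for general pair interactions is by Ustaomeroglu & Qu (2025). They show that *linear* attention fits realizable interactions under a rank condition, which requires at least $d$ samples containing each word.

Edelman et al. (2022) prove that norm-bounded attention has capacity logarithmic in the context length, and they test this scaling under gradient training empirically. Ren et al. (2024) learn sparse contextual bigrams with linear attention and proximal steps. Im et al. (2026) describe word associations early in training. Tarzanagh et al. (2023) and Vasudeva et al. (2024) study a different implicit bias, toward saturated attention whose logits solve a token-separation problem. Other general guarantees use a tangent-kernel margin (Deora et al., 2023), or assume that the infinite-head flow converges (Petit et al., 2026).

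**Sinks and filler tokens.** Sinks were documented by Xiao et al. (2024), and Miller (2023) proposed adding a constant to the softmax denominator. Ran-Milo (2026) and Súkeník et al. (2026) study when sinks are needed or preferred to implement a computation. Goyal et al. (2024) and Pfau et al. (2024) use filler tokens for extra computation. The benefit shown here is statistical.

**Mirror descent and sparsity.** Amid & Warmuth (2020) showed that gradient flow on exponentially parameterized weights is mirror descent with the Burg entropy. Writing a weight as a difference of two positive weights goes back to Kivinen & Warmuth (1997). In diagonal linear networks, the initialization scale interpolates between $\ell_2$ and $\ell_1$ bias (Woodworth et al., 2020), and time acts as an inverse Lasso penalty (Berthier, 2025). We use these ideas and the usual mirror descent potential argument. They do not apply directly to attention, because the softmax normalizer depends on the sample, the query and the head. Our main technical step controls this dependence for all data, when the padding is only proportional to $L$.

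## 2 Settings

**Notations.** Matrix norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$, inner products and exponentials are entrywise. A head index $h\in\{+,-\}$ also stands for $\pm1$. The symbols $C$, $c$, $O(\cdot)$ and $\lesssim$ hide only factors polynomial in the repetition bound $R$ defined below.

### 2.1 Data Distribution

The dictionary is the standard basis of $\mathbb R^d$. A *sentence* $X$ is a list of $L$ words in which each word occurs at most $R$ times. Let $\chi=\chi(X)\in\mathbb R^d$ be its vector of word counts. The training distribution $\mathcal D$ is any distribution of pairs $(X,y)$ with $y\in[-1,1]$. It may be a population or an empirical distribution.

**Definition 2.1** (Pair model). *Let $\phi(X)=\chi\chi^\top$. A table $u\in\mathbb R^{d\times d}$ defines the pair model $X\mapsto\langle u,\phi(X)\rangle$. We call $\mathcal D$ **pair-separable** if some $u$ satisfies $y\langle u,\phi(X)\rangle>0$ on its support. We call $\mathcal D$ **word-separable** if some $v\in\mathbb R^d$ satisfies $y\,v^\top\chi>0$ on its support.*

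Linear functions of $\chi$ are pair models, since $\chi_k=\sum_q\chi_k\chi_q/L$.

### 2.2 Transformer Architecture and Loss Function

Append $N\ge0$ zero vectors to $X$ to obtain $\bar X$, and put $Z=N+L$. For $w\in\mathbb R^d$ and $W_K,W_Q\in\mathbb R^{m\times d}$, a head computes
$$H(X)=\sum_{l=1}^{Z}w^\top\bar X\,\mathrm{softmax}(\bar X^\top W_K^\top W_Q\bar x_l).$$
In terms of the scores $S=W_K^\top W_Q$,
$$H(X)=\sum_q\chi_q\,o_q+\frac NZw^\top\chi,\qquad o_q=\frac{\sum_k\chi_kw_ke^{S_{kq}}}{Z_q},\qquad Z_q=N+\sum_k\chi_ke^{S_{kq}}.\tag{1}$$
The transformer is $f=H_+-H_-$, with separate weights in the two heads.

Deleting the term $\frac NZw^\top\chi$ gives unpadded attention with a fixed sink logit $\log N$. Our proofs never rely on that term, so all results hold for both models.

**Loss function.** We minimize $\mathcal L(f)=\mathbb E_{\mathcal D}\,\ell(f(X),y)$, and write $\mathcal L(u)$ for the loss of a pair model. We assume that $\ell(\cdot,y)$ is nonnegative and $C^2$, with $0\le\ell''\le1$ and $\ell(0,y)\le1$. It follows that $(\ell')^2\le2\ell$. Let $G\in[1,\infty]$ satisfy
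$$|\ell'(f_1,y)f_2|\le G\,\big(1+\ell(f_1,y)+\ell(f_2,y)\big)\quad\text{for all }f_1,f_2,y.$$
The squared loss $(f-y)^2/2$ has $G=2$. For labels $\pm1$, the logistic loss with label smoothing $\lambda\le1/2$ is $\log(1+e^{-yf})+\lambda yf$. It is 1-Lipschitz and at least $\lambda|f|$, so it has $G=1/\lambda$. The plain logistic loss has $G=\infty$, which we allow.

## 3 Guiding Calculation and Algorithm

### 3.1 A Calculation with a Frozen Normalizer

This subsection is only motivation. Suppose both heads have neuron weights $\Lambda\xi$ with $\xi\in\{\pm1\}^d$. Under uniform attention, each pair of words contributes with strength
$$\kappa:=\Lambda/(N+L).$$
If every $Z_q$ stayed equal to $Z$, then $f$ would be the pair model with entries $\kappa\xi_k(e^{S^+_{kq}}-e^{S^-_{kq}})$. If each score also followed its own gradient, then in suitable time units
$$\frac{\mathrm d}{\mathrm dt}\big(1-e^{-S^\pm_{kq}}\big)=\pm\xi_k\,\mathbb E[r\chi_k\chi_q],\qquad r:=-\ell'(f(X),y).$$
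We draw two conclusions.

- The differentiated quantity is always below one. So the accumulated correlation of each pair with the residual stays in $[-1,1]$, which is the dual constraint of the Lasso.
- Each sentence has $L^2$ pairs of strength $\kappa$. Small changes to all of them can memorize about $\kappa L^2$ labels before any single pair stands out. Padding lowers $\kappa$ and removes this shortcut.

### 3.2 Simultaneous Training

---

**Algorithm 1** Simultaneous training

1. Choose $\Lambda\ge1$ and signs $\xi\in\{\pm1\}^d$. Set $w_+=w_-=\Lambda\xi$.
2. Draw the entries of $W_{K\pm},W_{Q\pm}$ independently from $\mathcal N(0,\omega^2/m)$.
3. Run $\dot\Theta=-\eta\nabla\mathcal L$ on all weights $\Theta=(w_\pm,W_{K\pm},W_{Q\pm})$.

---

We set $\eta=1/(2\omega^2\kappa)$, which only fixes the unit of time. We write $f_t$ and $r_t$ for the output and residual at time $t$.

## 4 Main Results

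Fix a horizon $T\ge1$, an accuracy $\epsilon\in(0,1/2]$ and a failure probability $\rho\in(0,1)$. We have not optimized the exponents below.

**Condition 1** (Width). *$\omega\ge10(\Lambda Z)^3$ and $m\ge C\omega^6\log(2d/\rho)$.*

**Condition 2** (Scale and padding). *$\Lambda\ge CB^6/\epsilon^2$ and $N/L\ge CB^6/\epsilon^2$, where*
$$B=2+\min\big\{5GT,\ 2T(1+e^{1+2T/\kappa})\big\}.$$

When $G$ is finite, $B=O(GT)$, so $\Lambda$ and $N/L$ can be chosen independently of $L$ and $d$. For the plain logistic loss, one first fixes $\kappa$ and then takes $\Lambda$ and $N$ large.

Define
$$\nu=(\Lambda Z)^{-2},\qquad \mu(X)=\xi^\top\chi/Z,\qquad \psi_{kq}(X)=\chi_k\chi_q(\xi_k-\mu(X)).$$
Since $|\mu|\le L/Z$, the features $\psi$ are close to the pair counts, up to signs.

**Theorem 4.1** (Main theorem). *Under Conditions 1 and 2, with probability at least $1-\rho$ over the initialization, the following hold for every $\xi$, every $\mathcal D$ and every $t\in(0,T]$.*

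- *The transformer competes with the Lasso over word pairs:*
$$\mathcal L(f_t)\le\inf_u\Big\{\mathcal L(u)+\frac{(1+\epsilon)\|u\|_1}{t}\Big\}+\epsilon.$$
- *There are matrices $a^\pm(t)$, with entries greater than $-\kappa$, such that $\|S^h-\log(1+a^h/\kappa)\|_\infty\le\nu$, with the logarithm taken entrywise, and*
$$M(t):=\sum_{h,k,q}\frac{(a^h_{kq})^2}{\kappa+a^h_{kq}}\le B.$$
- *On every sentence, $|f_t(X)-\langle a^+-a^-,\psi(X)\rangle|\le\epsilon$.*

We call $a^h_{kq}$ the *attention excess* of the pair $(k,q)$. The energy $M$ is an $\ell_1$ penalty on large excesses and a squared $\ell_2$ penalty on small ones. The next two theorems hold on the same initialization event.

We first turn to the margin. The output is linear in $(w_+,w_-)$, and its coefficient vector is the attention feature of $X$. At the scale of the neuron weights, the maximum margin of these features is
$$\gamma(t)=\max_{\|w'_\pm\|_\infty\le2\Lambda}\ \min_{(X,y)\in\operatorname{supp}\mathcal D}\ y\,f\big(X;w'_\pm,W_{K\pm}(t),W_{Q\pm}(t)\big).$$

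**Theorem 4.2** (When the margin grows). *Let the labels be $\pm1$, use the plain logistic loss, take $N+L=\Lambda L^2$, and assume Condition 1. For every $T$ and $\epsilon$, the following hold for all sufficiently large $\Lambda$.*

1. *If $\mathcal D$ is not word-separable, then $\gamma(0)\le\epsilon$.*
2. *If $\mathcal D$ is not pair-separable, then $\gamma(t)\le\epsilon$ for all $t\le T$.*
3. *If $\mathcal D$ is pair-separable, there is $T_0$ depending only on $\mathcal D$ such that, when $T\ge T_0$, we have $\gamma(t)\ge1$ on $[T_0,T]$. Moreover $yf_t(X)\ge1$ on the support for all $t\ge T_0$, and $\mathcal L(f_t)\to0$ as $t\to\infty$.*

The proof also covers a small amount of label smoothing. In that case margin one is reached with $\Lambda$ and $T_0$ polynomial in $1/p$ and $\|u\|_1$, where $p$ is the least probability of a support point and $u$ is any table of margin one.

Many tables may fit the same data. The next theorem says which one is found.

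**Theorem 4.3** (The sparsest correspondence). *Use the squared loss. Suppose some table satisfies $y=\langle u,\phi(X)\rangle$ on the support, and let $A$ be the least $\ell_1$ norm of such a table. Assume Conditions 1 and 2, $T\ge A/\epsilon^2$ and $\kappa L^2T\le\epsilon$. Then at some time $t\in[\epsilon T,T]$,*
$$\mathcal L(f_t)\le3\epsilon,\qquad \|a^+\|_1+\|a^-\|_1\le(1+4\epsilon)A+14\epsilon.$$
*At that time, $f_t$ is within $\epsilon$ of the pair model $\hat u_{kq}=\xi_k(a^+_{kq}-a^-_{kq})$ on every sentence.*

Finally, let $\mathcal D$ be the empirical distribution of $n$ independent samples from a population, drawn independently of $\xi$. Write $\mathcal L_*$ for the population loss and $\hat f$ for $f$ clipped to $[-1,1]$.

The lower bound uses the *long two-mixture task*. A sentence has $L$ slots. Each slot holds one of its own two words, independently and uniformly, so $d=2L$. The first slot holds $c_1$ or $c_2$, the next two hold $v_1^\pm$ and $v_2^\pm$, and the rest are distractors. The label is $s$ when the sentence contains $c_k$ and $v_k^s$. This is a pair model of $\ell_1$ norm 4.

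**Theorem 4.4** (Padding trades against samples). *Use the squared loss and assume Condition 1.*

1. *Let $A\ge1$ and $T=A/\epsilon$, and assume Condition 2. For every population, if*
$$n\ge\frac{CA^2}{\epsilon^4}\Big(\log\frac{2d}{\rho}+\frac{\Lambda L^2}{N+L}\Big),$$
*then $\mathcal L_*(\hat f_T)\le\min_{\|u\|_1\le A}\mathcal L_*(u)+O(\epsilon)$ with probability at least $1-2\rho$.*
2. *Consider the long two-mixture task with $L\ge C$, uniformly random $\xi$, any $\Lambda\ge1$ and any $N\ge0$. If*
$$n\le\frac{cL^2}{N+L},$$
*then with probability at least $1-\rho-Ce^{-cL}$ we have $\mathcal L_*(\hat f_t)\ge0.49$ for **all** $t\ge0$. The zero predictor has loss $0.5$.*

For fixed $A$ and $\epsilon$, we may take $\Lambda$ constant. On the long two-mixture task the sample complexity is then $\Theta(L^2/N)$ for $C'L\le N\le L^2/\log L$, where $C'$ depends on $\epsilon$. It is $O(\log L)$ for larger $N$, and $\Omega(L)$ without padding. So a sink logit of $2\log L$ gives an exponential saving.

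**Remark.** Yang et al. (2025) apply a ReLU with bias $b\ge0$ to each head. If $\xi$ is the all-ones vector, Lemma 5.1 shows that all neuron weights stay positive up to time $T$. Both ReLUs then act as the identity and the biases cancel. Hence Theorems 4.1, 4.3 and 4.4(1) also hold for their architecture on padded inputs.

## 5 Proof Outline

We justify the calculation of Section 3.1 in three steps. The lemmas assume Conditions 1 and 2 and are proved in the appendices. Set
$$\delta=\frac{\epsilon}{100B^2},\qquad D^h=-\frac{\partial\mathcal L}{\partial S^h},\qquad U^h(t)=\frac1\kappa\int_0^tD^h\,\mathrm d\tau,\qquad a^h=\kappa(e^{U^h}-1).$$
Note that $T\le B\le\Lambda$.

### 5.1 Step 1: Each score follows its own gradient

Pairs share key and query vectors, and $m$ may be much smaller than $d$. The interference is small because $\|D^h\|_1$ has a bound independent of $d$.

**Lemma 5.1.** *With probability at least $1-\rho$, for all $\xi$, $\mathcal D$ and $t\le T$,*
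$$\mathcal L(f_t)\le2,\qquad \mathbb E|r_t|\le2,\qquad \|S^h-U^h\|_\infty\le\nu,\qquad \|w_h-\Lambda\xi\|_\infty\le\nu.$$

### 5.2 Step 2: The energy controls the softmax

An entrywise bound on the normalizer is not enough, since errors add up over $L^2$ pairs. We measure errors in a norm dual to the energy,
$$\|v\|_*=\max\{\|v\|_\infty,\sqrt\kappa\,\|v\|_2\}.$$
Define the rescaled Jacobian $J^h_{kq}(X)=(\kappa+a^h_{kq})^{-1}\,\partial H_h(X)/\partial S^h_{kq}$.

**Lemma 5.2.** *On the event of Lemma 5.1, suppose $t\le T$ and $M(t)\le B$. Then:*

1. *Each $a^h$ splits as $a'+a''$ with $\|a'\|_1\le2B$ and $\|a''\|_2^2\le2\kappa B$. Hence $\sum_{k,q}|a^h_{kq}v_{kq}|\le4B\|v\|_*$ for every matrix $v$.*
2. *On every sentence, $|f_t-\langle a^+-a^-,\psi\rangle|\le\delta$ and $\|J^h-\psi\|_*\le\delta$.*
3. *On every sentence, $|J^h_{kq}|\le3\chi_k\chi_q$ and $|Z/Z_q^h-1|\le\delta$.*

### 5.3 Step 3: The dual dynamics bound the energy

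Let $\zeta^h=1-e^{-U^h}$ and $\Psi=\kappa\sum_{h,k,q}(U^h_{kq}-\zeta^h_{kq})$. Every term of $\Psi$ is nonnegative.

**Lemma 5.3.** *On the event of Lemma 5.1, suppose $t\le T$ and $M\le B$ on $[0,t]$. Then, for every table $u$,*
$$\int_0^t\mathbb E[r_\tau\langle u,\phi\rangle]\,\mathrm d\tau\le(1+\epsilon)\|u\|_1,\tag{2}$$
$$\Big|M(t)-\int_0^t\mathbb E[r_\tau f_t]\,\mathrm d\tau\Big|\le\epsilon,\tag{3}$$
$$\big|\dot\Psi(t)-\mathbb E[r_tf_t]\big|\le\epsilon.\tag{4}$$

Estimates (3) and (4) show that $M$ never reaches $B$. Estimates (2) and (4) then give the Lasso bound.

The lower bound needs a different argument. We show that the score gradients of the training samples stay well conditioned as long as all scores are at most one in absolute value. With few samples, the training loss vanishes before any score can leave that range.

## 6 Recovering a Mixture

Consider the $K$-mixture task of Yang et al. (2025), with the two signs of each classification signal coded as distinct words. A sentence of group $k$ and label $y$ consists of $c_k$, $v_k^y$, and $L-2$ words $v_j^\pm$ with $j\ne k$. Let $\mathcal D$ be any distribution that gives positive probability to exactly these sentences. Call $(c_k,v_k^s)$ and $(v_k^s,c_k)$ the *true pairs*.

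**Corollary 6.1.** *Let $K,L\ge3$, or let $(K,L)=(2,3)$. Under the assumptions of Theorem 4.3, and at the time it provides,*
$$\sum_h\sum_{(i,j)\text{ not true}}|a^h_{ij}|=O_{\mathcal D}(\sqrt\epsilon),\qquad \hat u_{c_k,v_k^s}+\hat u_{v_k^s,c_k}=s+O_{\mathcal D}(\sqrt\epsilon).$$

*Proof.* We construct a linear combination $\Gamma$ of matrices $\phi(X)$ from the support. It will equal $s$ on the true pairs involving $v_k^s$, and have absolute value at most $1/2$ elsewhere.

Suppose $K\ge3$. For each $k<j$, fix a list $F_{kj}$ of $L-3$ classification words from a third group, and set
$$\Gamma=\frac1{K-1}\sum_{k<j}\sum_{s=\pm1}s\Big[\phi(c_k,v_k^s,v_j^{-s},F_{kj})-\phi(c_j,v_k^s,v_j^{-s},F_{kj})\Big].$$
Entries without a group word cancel inside each bracket. Entries pairing a group word with itself cancel in the sum over $s$, as do the contributions from $F_{kj}$. What remains is $s$ on the true pairs and $\pm1/(K-1)$ on mismatched pairs.

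For $(K,L)=(2,3)$, give a sentence weight $3y/4$ if its two signs differ and $y/4$ if they agree. The true pairs receive $s$, and every other entry is $0$ or $\pm1/2$.

The table $u^\circ$ with entries $u^\circ_{c_k,v_k^s}=s$ and zeros elsewhere fits the labels. So $A\le2K$, and $\langle u^\circ,\Gamma\rangle=2K$. By Theorem 4.3, $\langle\hat u-u^\circ,\phi\rangle=O_{\mathcal D}(\sqrt\epsilon)$ on the support. Therefore
$$2K-O_{\mathcal D}(\sqrt\epsilon)\le\langle\hat u,\Gamma\rangle\le\|a^+\|_1+\|a^-\|_1-\frac12\sum_h\sum_{(i,j)\text{ not true}}|a^h_{ij}|.$$
The norm bound of Theorem 4.3 gives the first claim. Evaluating $\hat u$ on one sentence of group $k$ and label $s$ gives the second. □

For small $\epsilon$, each true correspondence thus has an attention excess of at least $1/5$ in some head and direction. Its attention weight has grown by a factor $\Omega(1/\kappa)$, which is $\Omega(L^2)$. The dynamics are therefore far from their linearization at initialization.

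## 7 Discussion

We showed that self-attention with enough blank tokens performs a sparse search over word pairs, for any data distribution. Pair-separability decides whether the margin grows, the $\ell_1$ norm decides which correspondence is found, and $L^2/N$ sets the number of samples.

The results concern a specific regime. The words are orthonormal, the sink logit is fixed, and the initial weights are large, unlike the small initialization of Yang et al. (2025). The neuron weights move very little, and most attention stays on the blanks. For the plain logistic loss, our bound on $\Lambda$ is exponential in $T/\kappa$. The converse in Theorem 4.2 covers each fixed horizon, and does not exclude later separation by saturated attention. The lower bound concerns the squared loss rather than the sign of the prediction.

Two questions remain. Does a distribution-free $O(L+\log d)$ bound hold with no padding at all? Does depth turn the search over pairs into a search over larger groups of words?

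## A Gradient Flow at Finite Width

### A.1 Basic estimates

This subsection uses only Condition 1. We drop the head index when it is clear. Differentiating (1) gives
$$D^h_{kq}=h\,\mathbb E\Big[r\,\chi_k\chi_q\frac{e^{S_{kq}}(w_k-o_q)}{Z_q}\Big].\tag{5}$$
Since $\dot W_K=\eta W_QD^\top$ and $\dot W_Q=\eta W_KD$,
$$\dot S=\eta\,\big(D\,W_Q^\top W_Q+W_K^\top W_K\,D\big).\tag{6}$$
The loss is nonincreasing and $\|\dot\Theta\|_2^2=-\eta\dot{\mathcal L}$. By Cauchy–Schwarz,
$$\|\Theta(t)-\Theta(0)\|_2^2\le\eta t\,\mathcal L(f_0).\tag{7}$$
In particular, the flow exists for all time.

By Bernstein's inequality and a union bound, the following holds at initialization with probability at least $1-\rho$. In both heads, every entry of $W_K^\top W_Q$, $W_K^\top W_K-\omega^2I$ and $W_Q^\top W_Q-\omega^2I$ has absolute value $O(\omega^2\sqrt{\log(2d/\rho)/m})$, which is at most $1/\omega$. We work on this event from now on.

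All initial columns have norm at most $2\omega$. So whenever $\|\Theta-\Theta(0)\|_2\le Z/\omega$,
$$\|w_h-\Lambda\xi\|_\infty\le\nu,\qquad \|W_K^\top W_K-\omega^2I\|_\infty\le6Z,\qquad\|W_Q^\top W_Q-\omega^2I\|_\infty\le6Z.\tag{8}$$

We also use the following *perturbation bound*. Suppose the neuron weights are $O(\Lambda)$, and we change each score and neuron weight by at most $\nu$. Then each $e^{S_{kq}}$ and each $Z_q$ changes by a factor in $[e^{-\nu},e^\nu]$. Hence $o_q$ changes by $O(\Lambda\nu)$ and $H$ changes by $O(\Lambda L\nu)$. Note that $\Lambda L\nu\le1/(\Lambda Z)$.

With zero scores and neuron weights $\Lambda\xi$, the two heads agree. Therefore $|f_0|\lesssim1/(\Lambda Z)$. Since $\ell(f,y)\le1+\sqrt2|f|+f^2/2$, we get $\mathcal L(f_t)\le\mathcal L(f_0)\le2$ and $\mathbb E|r_t|\le2$ whenever $\Lambda Z\ge C$.

### A.2 Proof of Lemma 5.1

For $t\le T\le\Lambda$, (7) gives $\|\Theta(t)-\Theta(0)\|_2^2\le T/(\omega^2\kappa)\le Z/\omega^2$. So (8) holds.

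In (5) we have $|w_k-o_q|\le4\Lambda$ and $\sum_k\chi_ke^{S_{kq}}/Z_q\le1$. Thus $\|D\|_1\le8\Lambda L$. Since $\dot U=2\eta\omega^2D$, equations (6) and (8) give
$$\|\dot S-\dot U\|_\infty\le12\eta Z\|D\|_1\le48Z^3/\omega^2.$$
Therefore $\|S-U\|_\infty\le1/\omega+48\Lambda Z^3/\omega^2\le\nu$. □

## B Expanding the Softmax: Proof of Lemma 5.2

**The splitting.** Let $a'$ contain the entries with $a\ge\kappa$, and let $a''$ contain the rest. The former satisfy $a\le2a^2/(\kappa+a)$. The latter satisfy $a^2\le2\kappa\,a^2/(\kappa+a)$. Summing gives the two norm bounds. The pairing with $v$ is then at most $(2B+\sqrt{2B})\|v\|_*\le4B\|v\|_*$.

**The excess seen by one query.** Fix a head and a sentence. Put
$$g_q=\sum_k\chi_k|a_{kq}|,\qquad M_q=\sum_k\frac{a_{kq}^2}{\kappa+a_{kq}}.$$
By Cauchy–Schwarz,
$$g_q^2\le RM_q\sum_k\chi_k(\kappa+a_{kq})\le RM_q(\kappa L+g_q).$$
Hence $g_q^2\le2R\kappa LM_q+R^2M_q^2$. Summing over $q$ and using $\kappa/\Lambda=1/Z$,
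$$\frac1\Lambda\sum_qg_q^2\lesssim\frac{BL}{Z}+\frac{B^2}{\Lambda}=:\Delta.\tag{9}$$
Condition 2 makes $\Delta/\delta^2$ smaller than any prescribed constant. We also have $g_q/\Lambda\lesssim\sqrt\Delta$ and $\Lambda L\nu\le\Delta$.

**An exact formula.** Let $\bar Z_q$ and $\bar o_q$ be the quantities in (1) computed with scores $U$ and neuron weights $\Lambda\xi$. Then $\bar Z_q=Z(1+\pi_q)$, where $\pi_q=\sum_k\chi_ka_{kq}/\Lambda$ satisfies $|\pi_q|\le g_q/\Lambda\le1/2$. Using $\xi^\top\chi=Z\mu$,
$$\bar o_q-\Lambda\mu=\frac{\Lambda\sum_k\chi_k(\xi_k-\mu)(e^{U_{kq}}-1)}{\bar Z_q}=\frac{\sum_k\chi_k(\xi_k-\mu)a_{kq}}{1+\pi_q}.\tag{10}$$
In particular, $|\bar o_q-\Lambda\mu|\le4g_q$.

**The output.** Multiply (10) by $\chi_q$ and sum over $q$. By (9), the result is $\langle a,\psi\rangle+O(\Delta)$. The terms $L\Lambda\mu$ and $\frac NZ\Lambda\xi^\top\chi$ cancel between the heads. Returning to the actual weights costs $O(\Lambda L\nu)$. So $f_t=\langle a^+-a^-,\psi\rangle+O(\Delta)$.

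**The Jacobian.** By the perturbation bound,
$$J_{kq}=\chi_k\chi_q\Big(\frac{\xi_k-\bar o_q/\Lambda}{1+\pi_q}+O(\nu)\Big)=\psi_{kq}+\chi_k\chi_q\,O\Big(\frac{g_q}\Lambda+\nu\Big).$$
Thus $\|J-\psi\|_\infty\lesssim\sqrt\Delta$ and $|J_{kq}|\le3\chi_k\chi_q$. Since $\kappa L\le\Lambda$,
$$\kappa\|J-\psi\|_2^2\lesssim\frac{\kappa L}{\Lambda^2}\sum_qg_q^2+\kappa L^2\nu^2\lesssim\Delta.$$
Finally, $|Z/Z_q-1|\lesssim|\pi_q|+\nu\lesssim\sqrt\Delta$. Each error in the lemma is therefore at most $\delta$. □

## C The Dual Dynamics

### C.1 Proof of Lemma 5.3

By the definitions of $U$ and $J$, we have exactly $\dot\zeta^h=h\,\mathbb E[rJ^h]$. Put $z(t)=\int_0^t\mathbb E[r_\tau\psi]\,\mathrm d\tau$. Lemma 5.2 gives
$$\|\zeta^h-hz\|_*\le2t\delta.\tag{11}$$
All entries of $\zeta^+$ and $\zeta^-$ are below one, so $\|z\|_\infty\le1+2t\delta$.

For a table $u$, set $\tilde u_{kq}=\xi_ku_{kq}$. Since $|\mu|\le L/Z$,
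$$|\langle\tilde u,\psi\rangle-\langle u,\phi\rangle|\le R^2(L/Z)\|u\|_1\le\delta\|u\|_1.\tag{12}$$
The left side of (2) is therefore at most $\langle\tilde u,z\rangle+2t\delta\|u\|_1\le(1+4t\delta)\|u\|_1$. This proves (2).

Entrywise, $\zeta=a/(\kappa+a)$. So $M=\sum_h\langle a^h,\zeta^h\rangle$. By (11) and Lemma 5.2(1), this differs from $\langle a^+-a^-,z\rangle$ by at most $16Bt\delta$. By Lemma 5.2(2), the latter differs from $\int_0^t\mathbb E[r_\tau f_t]\,\mathrm d\tau$ by at most $2t\delta$. Since $18Bt\delta\le\epsilon$, this proves (3).

Since $\dot U=e^U\dot\zeta$ entrywise,
$$\dot\Psi=\sum_h\langle a^h,\dot\zeta^h\rangle=\sum_hh\,\mathbb E[r\langle a^h,J^h\rangle].$$
Replacing $J^h$ by $\psi$ costs at most $16B\delta$. Replacing $\langle a^+-a^-,\psi\rangle$ by $f_t$ costs at most $2\delta$. This proves (4). □

### C.2 Proof of Theorem 4.1

Suppose $M\le B$ on $[0,t]$ with $t\le T$. We bound $M(t)$ in two ways.

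First, the definition of $G$ gives $\mathbb E[r_\tau f_t]\le5G$. By (3), $M(t)\le5GT+1$.

Second, convexity gives $rf\le\ell(0,y)-\ell(f,y)\le1$. By (4), $\Psi(t)\le2T$. Every term of $\Psi$ is nonnegative, so every entry of $U^\pm$ is at most $1+2T/\kappa$. For real $x$,
$$e^x-1-x\le e^{\max(x,0)}(e^{-x}-1+x).$$
For $x\ge0$ this follows by comparing power series, and for $x\le0$ it reads $\sinh x\le x$. Since $M=\kappa\sum(e^U+e^{-U}-2)$ and $\Psi=\kappa\sum(e^{-U}-1+U)$, we get $M(t)\le2T(1+e^{1+2T/\kappa})$.

Together these give $M(t)\le B-1$. As $M$ is continuous and $M(0)=0$, we conclude that $M\le B$ on $[0,T]$. Lemmas 5.1 and 5.2 now give the last two claims.

For the first claim, convexity gives
$$\mathcal L(f_\tau)-\mathcal L(u)\le\mathbb E[r_\tau\langle u,\phi\rangle]-\mathbb E[r_\tau f_\tau].$$
Integrate over $[0,t]$, and use (2), (4) and the monotonicity of the loss:
$$t\big(\mathcal L(f_t)-\mathcal L(u)\big)\le(1+\epsilon)\|u\|_1-\Psi(t)+\epsilon t.$$
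Since $\Psi\ge0$, the claim follows. □

## D The Margin: Proof of Theorem 4.2

Here $\kappa=L^{-2}$, so $B$ does not depend on $\Lambda$. Condition 2 therefore holds at any desired accuracy once $\Lambda$ is large.

**Part 1.** Fix $w'_\pm$ with entries at most $2\Lambda$ in absolute value. Replacing the initial scores by zero changes the output by $O(\Lambda L\nu)$ and makes it linear in $\chi$. That linear function has nonpositive margin at some support point. So $\gamma(0)\lesssim1/\Lambda$.

**Part 2.** Replacing every denominator $Z_q$ in (1) by $Z$ turns the output into a pair model. By Lemma 5.2, this changes the output by at most a constant times
$$\delta\sum_{h,k,q}\chi_k\chi_q(\kappa+|a^h_{kq}|)\le\delta\big(2\kappa L^2+8B\|\phi\|_*\big)\lesssim B\delta.$$
The pair model has nonpositive margin at some support point, so $\gamma(t)\lesssim B\delta\le\epsilon$. Applying this with a smaller accuracy removes the constant.

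**Part 3.** Let $p$ be the least probability of a support point. Scale a separating table $u$ so that its margin is at least $\log(50/p)$, and set $T_0=\max\{1,100\|u\|_1/p\}$. We treat every smoothing level $0\le\lambda\le p/(50R^2\|u\|_1)$ at once.

We have $\mathcal L(u)\le2p/50$. Theorem 4.1 with accuracy $p/50$ gives $\mathcal L(f_{T_0})\le4p/50$. A support point with $yf<1$ would contribute at least $\frac p2\log(1+e^{-1})>0.15p$. Since the loss is nonincreasing, all margins are at least one for $t\ge T_0$. By Lemma 5.1, the trained neuron weights are feasible in the definition of $\gamma(t)$ for $t\le T$. So $\gamma(t)\ge1$ on $[T_0,T]$. Taking the largest allowed $\lambda$ gives the polynomial bounds stated after the theorem.

Now let $\lambda=0$ and $w=(w_+,w_-)$. Since $f$ is linear in $w$,
$$\langle w,-\nabla_w\mathcal L\rangle=\mathbb E\Big[\frac{yf}{1+e^{yf}}\Big]\in[\mathcal L/2,\,1]\qquad\text{for }t\ge T_0.$$
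So $\|w\|_2^2$ grows at most linearly in $t$, and $-\dot{\mathcal L}\ge\eta\mathcal L^2/(4\|w\|_2^2)$. The integral of $\|w\|_2^{-2}$ diverges, so $1/\mathcal L\to\infty$. □

## E The Sparsest Correspondence: Proof of Theorem 4.3

Here $r_t=y-f_t$. Put $\alpha_t=\int_0^tr_\tau\,\mathrm d\tau$. Applying (2) to an exact table of norm $A$ gives $\mathbb E[\alpha_ty]\le(1+\epsilon)A$. By (3),
$$M(t)\le\mathbb E[\alpha_t(y-r_t)]+\epsilon\le(1+\epsilon)A+\epsilon-\frac12\frac{\mathrm d}{\mathrm dt}\mathbb E[\alpha_t^2].$$
Since $\alpha_0=0$, the average of $M$ over $[0,T]$ is at most $(1+\epsilon)A+\epsilon$. Since $M\ge0$, some $t\in[\epsilon T,T]$ satisfies
$$M(t)\le\frac{(1+\epsilon)A+\epsilon}{1-\epsilon}\le(1+4\epsilon)A+2\epsilon.$$

The identity $a=(\kappa+a)\zeta$ implies $|a|\le a\zeta+\kappa|\zeta|$ entrywise. Lemma 5.2(3) gives $\|\zeta^h\|_1\le6L^2T$. Hence
$$\|a^+\|_1+\|a^-\|_1\le M(t)+12\kappa L^2T\le M(t)+12\epsilon,$$
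which is the norm bound.

Theorem 4.1 gives $\mathcal L(f_t)\le2A/(\epsilon T)+\epsilon\le3\epsilon$. Finally, Lemma 5.2(2) and (12) give $|f_t-\langle\hat u,\phi\rangle|\le\delta(1+B+12\epsilon)\le\epsilon$. □

## F Sample Complexity: Proof of Theorem 4.4

### F.1 Upper bound

We use the following standard facts (Shalev-Shwartz & Ben-David, 2014, Chapter 26).

- Suppose a loss is bounded by 2 and 2-Lipschitz in the prediction, and a class of predictors has Rademacher complexity at most $\mathfrak R$ on every sample. With probability $1-\rho/2$, each predictor's population loss exceeds its training loss by at most $4\mathfrak R+O(\sqrt{\log(2/\rho)/n})$.
- For linear predictors on features $x\in\mathbb R^p$, the unit $\ell_1$ ball has complexity at most $\max\|x\|_\infty\sqrt{2\log(2p)/n}$. The unit $\ell_2$ ball has complexity at most $\max\|x\|_2/\sqrt n$.

By Theorem 4.1 and Lemma 5.2(1), $f_T$ is uniformly within $\epsilon$ of a member of the class
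$$\big\{\langle\theta'+\theta'',\psi\rangle:\ \|\theta'\|_1\le4B,\ \|\theta''\|_2^2\le8\kappa B\big\}.$$
This class does not depend on the samples. We have $\|\psi\|_\infty\le2R^2$, $\|\psi\|_2\le2RL$ and $B\lesssim A/\epsilon$. Its complexity therefore satisfies
$$\mathfrak R\lesssim B\sqrt{\frac{\log(2d)}n}+\sqrt{\frac{B\kappa L^2}n}\lesssim\epsilon.$$
The clipped squared loss is bounded by 2 and 2-Lipschitz, and clipping does not increase the loss. So $\mathcal L_*(\hat f_T)\le\mathcal L(f_T)+O(\epsilon)$.

Let $u$ minimize $\mathcal L_*$ over $\|u\|_1\le A$. Theorem 4.1 gives $\mathcal L(f_T)\le\mathcal L(u)+3\epsilon$. The loss of $u$ on one sample is $O(A^2)$ and has mean at most $1/2$, so its variance is $O(A^2)$. By Bernstein's inequality, $\mathcal L(u)\le\mathcal L_*(u)+O(\epsilon)$ with probability $1-\rho/2$. Combining the three inequalities proves the claim. □

### F.2 Lower bound

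Here $R=1$ and $d=2L$. The hypothesis on $n$ implies $n\le cL$ and $n\le c\kappa L^2$. Write $\chi^i$ for the counts of sample $i$. The implicit constants below do not depend on $c$.

**The samples are well conditioned.** We claim that, with probability at least $1-Ce^{-cL}$,
$$\sum_{k:\,\xi_k=s}\Big(\sum_{i=1}^nv_i\chi_k^i\Big)^2\gtrsim L\|v\|_2^2\qquad\text{for all }v\in\mathbb R^n,\ s=\pm1.\tag{13}$$
Each slot has a word of sign $s$ with probability $3/4$. Except with exponentially small probability, we can choose such words from $2p$ distinct slots, where $p=\lfloor L/4\rfloor$. Their counts in the $n$ samples are independent fair bits. Pair up these words and use $x^2+x'^2\ge(x-x')^2/2$. The differences form a $p\times n$ matrix with independent, centered, bounded entries of variance $1/2$.

After rescaling to unit variance, such a matrix has least singular value at least $\sqrt p-C(\sqrt n+x)$ with probability $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). Taking $x$ to be a small multiple of $\sqrt L$ proves (13).

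**The gradient stays large.** Consider the maximal initial time interval on which $\|S^\pm\|_\infty\le1$ and $\|\Theta-\Theta(0)\|_2\le Z/\omega$. On it, (8) holds and $Z/e\le Z_q\le eZ$.

Let $\tilde D$ be the expression (5) for the positive head, with the explicit factor $w_k$ replaced by $\Lambda\xi_k$ and with $o_q$ unchanged. The factor $e^{S_{kq}}$ is at least $1/e$ and does not depend on the sample. So for each $q$ and $s$ we can apply (13) with
$$v_i=\frac{r_i\,\chi_q^i\,(s\Lambda-o_q^i)}{nZ_q^i}.$$
Sum over $s$ and $q$, using $(\Lambda-o)^2+(\Lambda+o)^2\ge2\Lambda^2$ and $\sum_q\chi^i_q=L$. This gives $\|\tilde D\|_2^2\gtrsim\kappa^2L^2\mathcal L/n$. Also $\|D^+-\tilde D\|_2\lesssim\kappa L\nu\sqrt{\mathcal L}$, and $\nu\le L^{-2}$. Hence
$$\|D^+\|_2^2\gtrsim\kappa^2L^2\mathcal L/n.$$

By (8), each Gram matrix differs from $\omega^2I$ by a symmetric matrix whose absolute row sums are at most $12LZ\le\omega^2/2$. Therefore
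$$-\dot{\mathcal L}\ge\eta\big(\|W_{Q+}(D^+)^\top\|_2^2+\|W_{K+}D^+\|_2^2\big)\ge\frac{\|D^+\|_2^2}{2\kappa}\ge2\beta\mathcal L,$$
where $\beta$ is a positive constant times $\kappa L^2/n$.

**The scores stay small forever.** The last inequality gives $\int\sqrt{\mathcal L}\,\mathrm dt\le2/\beta$. By (5), $\|D^\pm\|_\infty\lesssim\kappa\sqrt{\mathcal L}$. By (6) and the row-sum bound, $\|\dot S^\pm\|_\infty\lesssim\sqrt{\mathcal L}$. So, when $c$ is small,
$$\|S^\pm\|_\infty\le\sigma:=\nu+\frac{Cn}{\kappa L^2}\le\frac12.$$
Next, $\|\dot\Theta\|_2=\sqrt{-\eta\dot{\mathcal L}}\le-\dot{\mathcal L}\sqrt{\eta/(2\beta\mathcal L)}$ whenever $\mathcal L>0$. The total path length is thus at most
$$2\sqrt{\eta/\beta}\lesssim\frac{\sqrt n\,Z}{\omega\Lambda L},$$
which is below $Z/(2\omega)$ for large $L$. Neither constraint defining the interval can become tight, so these bounds hold for all $t\ge0$.

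**The output ignores the label.** The first equality in (10) holds for arbitrary scores. Applying it to the actual scores gives
$$f_t(X)=\sum_hh\sum_{q\in X}F_q^h(X)+O(L\nu),\qquad F^h_q(X)=\frac{\Lambda\sum_{k\in X}(\xi_k-\mu(X))(e^{S^h_{kq}}-1)}{Z^h_q(X)}.$$
Let $X'$ be $X$ with the signs of both $v_1$ and $v_2$ flipped. Each of the replaced queries contributes $O(\kappa L\sigma)$.

Now take a query common to $X$ and $X'$. Two summands in the numerator are replaced, and $\mu$ changes by at most $4/Z$. So the sum in the numerator, which has size $O(L\sigma)$, changes by $O(\sigma)$. The denominator is at least $Z/e$ and also changes by $O(\sigma)$. Hence $F_q^h$ changes by $O(\kappa\sigma)$. In total,
$$|f_t(X)-f_t(X')|\lesssim\kappa L\sigma+L\nu\lesssim n/L.$$

Clipping is 1-Lipschitz, so the same bound holds for $\hat f_t$. The map $X\mapsto X'$ preserves the distribution of sentences and flips the label. Taking expectations over the population, $\mathbb E[y\hat f_t]\lesssim n/L$. Therefore
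$$\mathcal L_*(\hat f_t)\ge\frac12-\mathbb E[y\hat f_t]\ge\frac12-\frac{Cn}{L}\ge0.49.\qquad\square$$
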